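\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf Distributed Bandits with Hidden Choices:\\ Minimax Regret on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We consider $K$ agents who face the same $N$-armed bandit for $T$ time steps. Over links that fail at random, they observe the rewards of their neighbors but never the choices that produced them. We determine the minimax regret of the worst-off agent on every network, up to logarithmic factors and an additive $\sqrt T$. It is $\sqrt{\Lambda T}$, where $\Lambda$ is the least integer such that each arm can be assigned to a team of agents, no agent serves on more than $\Lambda$ teams, and a threshold cascade started by any team covers the network within time $\Lambda$. For connected $d$-regular graphs whose links work with probability $p$, we obtain, without the additive term, the worst-case rate
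\[
\sqrt{NT/K}+\min\Big\{\sqrt{NT/(1+pd)},\ \big(N/(pd)\big)^{1/4}\sqrt T\Big\}.
\]
This rate is also tight on the complete graph. It improves polynomially on earlier guarantees for reward sharing, although those assume that choices are visible.
\end{abstract}

\section{Introduction}

Members of a group often see how well others are doing without seeing what they are doing. A clinic may report outcomes and withhold treatments, and a forager may return well fed from an unknown patch. It is not obvious that such observations can help anyone decide what to choose, or how their value depends on the shape and reliability of the network.

The multi-armed bandit problem \cite{lai,book} makes the question precise. An agent that chooses alone among $N$ options for $T$ steps has minimax regret of order $\sqrt{NT}$. If $K$ agents pool all their data, the regret of each falls to order $\sqrt{NT/K}$. A network and a communication protocol place the group between these extremes.

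The papers \cite{martinez,landgren,barnea} let agents exchange estimates or forward messages over fixed links. The graph then affects only lower-order terms. In particular, the paper \cite{barnea} obtains individual regret $O(\sqrt{NT\log T/K}+N\log T)$ on every connected graph. In \cite{chawla} agents divide the options among themselves and exchange recommendations. In \cite{jung} an agent learns from the choices of another without seeing its rewards.

The papers \cite{kolla,hetero,source,onemore} consider a leaner protocol, in which an agent sees only the latest samples of its neighbors. Our starting point is the work of Madhushani and Leonard \cite{source}. They take a $d$-regular graph whose links work with probability $p$, and state a regret bound in which cooperation gains a factor $1+pd$. They motivate sharing only the last reward by the need to keep the history of choices undisclosed. However, their estimator files each reward under the option that produced it, as do those in \cite{kolla,hetero,onemore}. Every message therefore discloses a choice, and at $p=1$ the whole history is disclosed.

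We study the problem that this motivation leads to, in which only the rewards are observed. We ask how much any algorithm can gain from the network, and answer for arbitrary graphs and link probabilities. The answer is governed by a deterministic cascade. An agent can influence what its neighbors see only by switching between options with different means. When one option is slightly better than all the others, it can say almost nothing until it has found that option. Its neighbors must then accumulate enough evidence before they can relay the news. As a result, the graph enters the leading term of the regret, however large $T$ is.

Section~\ref{sec:form} gives the model. Section~\ref{sec:alg} defines the cascade and the algorithm. Section~\ref{sec:perf} proves the general characterization (Theorem~\ref{thm:main}), derives the rate for $d$-regular and complete graphs (Theorem~\ref{thm:reg}), and compares them with previous work. Section~\ref{sec:ex} treats graphs of bounded degree. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and conclude.

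\section{Problem Formulation}\label{sec:form}

Let $\V$ be a set of $K$ agents. Option $i\in\{1,\ldots,N\}$ has a sub-Gaussian reward distribution with variance proxy $1$ and unknown mean $\mu_i\in[0,1]$. Let $i^*$ be an optimal option and $\Delta_i=\mu_{i^*}-\mu_i$. At step $t$ agent $k$ chooses an option $\varphi_t^k$ and receives an independent draw $X_t^k$ from its distribution. We write $n_i^k(t)$ for the number of times $k$ chooses $i$ in the first $t$ steps.

The network is a matrix of probabilities $p_{kj}$ with $p_{kk}=1$. The indicator $\I^t_{kj}$ equals $1$ with probability $p_{kj}$. In that case agent $k$ observes the pair $(j,X_t^j)$ after step $t$. \emph{It does not observe $\varphi_t^j$ for $j\neq k$, and there is no other communication.} The arrays $(\I^t_{kj})_{k,j}$ are i.i.d.\ over $t$ and independent of all other sources of randomness. For fixed $k$ and $t$ the indicators are independent over $j$. Put
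\[
D=\max_k\sum_j p_{kj}.
\]
The \emph{network $(G,p)$} is the case in which each edge of an undirected graph $G$ works independently with probability $p>0$. If $G$ is $d$-regular, then $D=1+pd$.

\begin{assumption}\label{asm:know}
\normalfont Agents know $N$, $T$, the network and their own place in it. They share a random seed that is independent of the rewards and links.
\end{assumption}

\begin{assumption}\label{asm:T}
\normalfont $N\geq16$ and $T\geq ND^2\log N$.
\end{assumption}

Both assumptions are in force throughout. The first only strengthens our lower bounds, and Remark~\ref{rem:local} relaxes it for the upper bound on regular graphs.

The regret of agent $k$ is $R_k(T)=\E\sum_{t\le T}\Delta_{\varphi_t^k}$. The minimax regret is
\[
R^*=\inf_{\text{policies}}\ \sup_{\text{reward distributions}}\ \max_k R_k(T).
\]
The minimax value of the group regret $\sum_kR_k(T)$ is at most $KR^*$. For $(G,p)$ with $G$ vertex-transitive it equals $KR^*$. Indeed, permuting the roles in a policy by a uniformly random automorphism gives every agent the average regret.

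We write $L=\log(KNT)$ and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $L$. We use the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\PP(Z\le z/2)\le e^{-z/8},\qquad \PP(Z\ge 2z+y)\le e^{-y}
\end{equation}
for a sum $Z$ of independent $[0,1]$-valued variables with $\E Z=z$.

\section{Algorithm}\label{sec:alg}

\subsection{The Cascade}

The following process resembles bootstrap percolation \cite{chalupa,coja}, except that exposure accumulates over time.

\begin{definition}{\bf (Cascade)}
Let $S\subseteq\V$. The agents in $S$ are active at time $0$. Every other agent $k$ accumulates charge, in continuous time, at rate $\sum_{j\ \mathrm{active}}p_{kj}$. It becomes permanently active when its charge reaches $1$. Let $\theta_k(S)\in[0,\infty]$ be the activation time of $k$.
\end{definition}

Thus, if $k\notin S$ and $\theta_k(S)<\infty$,
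\begin{equation}\label{eq:cascade}
\sum_j p_{kj}\big(\theta_k(S)-\theta_j(S)\big)_+=1 .
\end{equation}

\begin{definition}{\bf (Cascade Number)}\label{def:lambda}
$\Lambda$ is the least positive integer for which there are sets $S_1,\ldots,S_N\subseteq\V$, called teams, such that every agent belongs to at most $\Lambda$ of them and $\theta_k(S_i)\le\Lambda$ for all $k$ and $i$.
\end{definition}

Taking $S_i=\V$ shows that $\Lambda\le N$. Larger teams spread news faster but give each agent more options to test. We bound activation times with the following comparison.

\begin{lemma}\label{lem:comp}
Let $a\in[0,\infty]^{\V}$. Suppose every $k$ with $a_k<\infty$ satisfies $\theta_k(S)\le a_k$ or $\sum_jp_{kj}(a_k-a_j)_+\ge1$. Then $\theta_k(S)\le a_k$ for all $k$.
\end{lemma}
\begin{proof}
Otherwise take $k$ with $\theta_k(S)>a_k$ and $a_k$ minimal. Every $j$ with $a_j<a_k$ is active by time $a_j$. So the charge of $k$ at time $a_k$ is at least $\sum_jp_{kj}(a_k-a_j)_+\ge1$, a contradiction.
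\end{proof}

\subsection{The Sampling Rule}

Fix teams as in Definition~\ref{def:lambda}. Team $S_i$ tests option $i$. An agent advertises a good option by switching between it and option $1$ according to a random code. If option $1$ is nearly optimal, this signal is weak, but it is then not needed. A listener may have to combine faint signals from many neighbors, so the rule must make an entire team send exactly the same message without prior communication.

Agent $k$ keeps a default option $g_k$, initially $1$. It also keeps a list $A_k$, initially $A_k^0=\{1\}\cup\{i:k\in S_i\}$. Time is divided into phases $h=1,2,\ldots$, and play stops after step $T$. Let $\ell=\log(4N)$ and let $C_0$ be a large absolute constant. Phase $h$ uses
\begin{gather*}
\epsilon=2^{-h},\qquad \eta=\frac{\epsilon}{8\ell+4},\qquad J=\lceil C_0L\rceil,\\
b=\lceil C_0L/\eta^2\rceil,\qquad u=\lceil D+C_0L/\epsilon^2\rceil .
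\end{gather*}
One unit of cascade time will correspond to $u$ steps. Let $\epsilon_k'$ be the value of $\epsilon$ in the latest phase, up to and including the current one, that began with $1\in A_k$. Put $q_k=\epsilon/\epsilon_k'\le 1$.

\begin{definition}{\bf (Sampling Rule)}\label{def:rule}
In each phase agent $k$ goes through three stages. It chooses $g_k$ in any unused step.
\begin{enumerate}
\item Test, $(\Lambda+1)b$ steps. Sample each $i\in A_k$ for $b$ steps, and let $\widehat\mu_i^k$ be the average reward.
\item Communicate, $J\Lambda u$ steps. Take part in $J$ broadcasts, as in Definition~\ref{def:bc}.
\item Verify, $(J+2)u$ steps. The candidates are the options returned by the broadcasts, $g_k$, and option $1$ if $1\in A_k$. Sample each candidate for $u$ steps. Let the new $g_k$ be the one with the largest average, and let $\widehat\mu^k_*$ be that average. Keep $i\in A_k$ if and only if $\widehat\mu_i^k\ge\widehat\mu^k_*-\epsilon$.
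\end{enumerate}
\end{definition}

A \emph{message} is a pair $M=(z,i)$, where $i$ is an option and $z$ is an integer with $|z|\le2/\eta$. Pairs are ordered lexicographically.

\begin{definition}{\bf (Broadcast)}\label{def:bc}
Number the steps $t=1,\ldots,\Lambda u$. The shared seed supplies fresh independent variables: $\xi_1,\ldots,\xi_N$ with density $e^{-|x|}/2$, and a uniform sign $\zeta_t^j(M)$ for each step, agent and message.

Initially, agent $k$ holds the largest message among the pairs
\[
\big(\lfloor\widehat\mu_i^k/\eta+\xi_i\rfloor,\ i\big),\qquad i\in A_k,
\]
if there is one. An agent $k$ that holds no message chooses $g_k$. An agent $k$ that holds $M=(z,i)$ chooses $i$ when $\zeta_t^k(M)=1$. When $\zeta_t^k(M)=-1$, it chooses option $1$ with probability $q_k$ and $i$ otherwise.

Let $f_k^i=\lceil u\,\theta_k(S_i)\rceil$. For $k\notin S_i$ define a window and its weight by
\[
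U_k^i=\{(j,t):f_j^i<t\le f_k^i\},\qquad W_k^i=\sum_{(j,t)\in U_k^i}p_{kj}.
\]
After step $f_k^i$, agent $k$ accepts each message $M=(z,i)$ for which
\begin{equation}\label{eq:test}
\sum_{(j,t)\in U_k^i}\I^t_{kj}\,\zeta_t^j(M)\,X_t^j\ \ge\ \epsilon W_k^i/16 .
\end{equation}
It then holds the largest of its current and accepted messages. At the end, the broadcast returns to $k$ the option in the message it holds, if any.
\end{definition}

\section{Performance Analysis}\label{sec:perf}

\subsection{Upper Bound}

Let $\F_{t-1}$ be generated by all the variables $\xi_i$ and by everything that happens before step $t$. It does not contain the signs and coin flips of step $t$ or later, which the algorithm has not yet used.

\begin{lemma}\label{lem:tail}
Fix an agent $k$ and a set $U$ of pairs $(j,t)$. Let $\zeta_t^j$ be either identically $1$ or $\zeta_t^j(M)$ for a fixed $M$. Put $W=\sum_Up_{kj}$ and
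\[
Y=\sum_U\I^t_{kj}\zeta_t^jX_t^j,\qquad \bar Y=\sum_Up_{kj}\,\E(\zeta_t^jX_t^j\mid\F_{t-1}).
\]
Then $\PP(|Y-\bar Y|\ge\delta W)\le2e^{-\delta^2W/16}$ for $0<\delta\le1$.
\end{lemma}
\begin{proof}
Condition on $\F_{t-1}$ and let $w\in[-1,1]$ be the mean of $\zeta_t^jX_t^j$. Apply the sub-Gaussian bound to the reward noise, and then Hoeffding's lemma to $\zeta_t^j\mu_{\varphi_t^j}\in[-1,1]$. This gives $\E e^{\lambda\zeta_t^jX_t^j}\le e^{\lambda w+\lambda^2}$. For $|\lambda|\le1/2$ this is at most $1+\lambda w+4\lambda^2$. Hence
\[
\E\exp\big(\lambda\I^t_{kj}\zeta_t^jX_t^j\big)\le\exp\big(p_{kj}(\lambda w+4\lambda^2)\big).
\]
The terms of step $t$ are conditionally independent over $j$. Iterating over $t$ gives $\E e^{\lambda(Y-\bar Y)}\le e^{4\lambda^2W}$. Apply Markov's inequality with $\lambda=\pm\delta/8$.
\end{proof}

Next we show that the perturbations $\xi_i$ single out one message. Put $y_i=\mu_i/\eta+\xi_i$, and let $M^\circ=(z^\circ,i^\circ)$ be the largest of the $N$ pairs $(\lfloor y_i+1/24\rfloor,i)$. Call a broadcast \emph{clean} if
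\[
\max_i|\xi_i|\le\ell\quad\text{and}\quad y_{i^\circ}-1/24\ge z^\circ .
\]

\begin{lemma}\label{lem:clean}
A broadcast is clean with probability at least $1/2$. In a clean broadcast $M^\circ$ is a message and $\Delta_{i^\circ}\le\epsilon/4$.
\end{lemma}
\begin{proof}
The first condition fails with probability at most $Ne^{-\ell}=1/4$. The event $M^\circ=(z,i)$ is the intersection of $\{y_i+1/24\in[z,z+1)\}$ with an event that does not involve $\xi_i$. The density of $y_i$ varies by a factor of at most $e$ on an interval of length one. So, given $M^\circ=(z,i)$, the probability that $y_i+1/24<z+1/12$ is at most $e/12<1/4$.

In a clean broadcast $|z^\circ|\le1/\eta+\ell+2\le2/\eta$. Also $y_{i^\circ}>y_{i^*}-1$, so $\Delta_{i^\circ}\le(2\ell+1)\eta=\epsilon/4$.
\end{proof}

\begin{lemma}\label{lem:upper}
Under the sampling rule of Definition~\ref{def:rule}, every agent has $R_k(T)\le CL^{3/2}\sqrt{\Lambda T}$.
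\end{lemma}
\begin{proof}
\emph{The good event.} Since $f_k^i-f_j^i\ge u(\theta_k(S_i)-\theta_j(S_i))-1$, equation \eqref{eq:cascade} gives
\[
W_k^i\ge u-D\ge C_0L/\epsilon^2 .
\]
Let $\mathcal G$ be the event that the following hold for everything completed by step $T$.
\begin{itemize}
\item Each average in stage 1 is within $\eta/24$ of the true mean, and each average in stage 3 is within $\epsilon/4$.
\item Each statistic in \eqref{eq:test} has $|Y-\bar Y|<\epsilon W_k^i/16$.
\item Each stage 2 contains a clean broadcast.
\end{itemize}
A phase that reaches stage 2 has $1/\eta\le T$, so there are $O(KNT^2)$ conditions. By Lemmas~\ref{lem:tail} and~\ref{lem:clean}, each fails with probability at most $2e^{-cC_0L}$. Thus $\PP(\mathcal G)\ge1-1/T$ for large $C_0$.

We show that on $\mathcal G$ each phase begins with
\begin{equation}\label{eq:inv}
\begin{gathered}
\Delta_{g_k}\le2\epsilon,\\
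\{i\in A_k^0:\Delta_i\le\epsilon\}\subseteq A_k\subseteq\{i:\Delta_i\le4\epsilon\}
\end{gathered}
\end{equation}
for all $k$. This holds when $\epsilon=1/2$. Assume that it holds up to the current phase.

\emph{Signal strength.} By \eqref{eq:inv} in the phase with parameter $\epsilon_k'$,
\begin{equation}\label{eq:qup}
q_k\Delta_1\le4\epsilon .
\end{equation}
If $1\in A_k$, then $q_k=1$. Otherwise the phase with parameter $\epsilon_k'/2$ began with $1\notin A_k$, so $\Delta_1>\epsilon_k'/2$. In both cases
\begin{equation}\label{eq:qlow}
\Delta_1>\epsilon/2\ \Longrightarrow\ q_k\Delta_1\ge\epsilon/2 .
\end{equation}
If agent $j$ holds $M=(z,i)$ at step $t$, then
\begin{equation}\label{eq:drift}
\E\big(\zeta_t^j(M)X_t^j\mid\F_{t-1}\big)=q_j(\mu_i-\mu_1)/2 .
\end{equation}
If $j$ does not hold $M$, this expectation is zero, because the sign is independent of the reward.

\emph{No false messages.} Suppose a message that nobody held at the start of a broadcast is accepted during it. At its first acceptance $\bar Y=0$, so \eqref{eq:test} contradicts $\mathcal G$. Every message held therefore names an option from some list, and this option has gap at most $4\epsilon$.

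\emph{Delivery.} Suppose $\Delta_1>\epsilon/2$ and consider a clean broadcast. We have $|\widehat\mu_i^k/\eta+\xi_i-y_i|\le1/24$ for all $i\in A_k$. So no initial message exceeds $M^\circ$, and an agent that holds $M^\circ$ keeps it. By Lemma~\ref{lem:clean} and \eqref{eq:inv}, every $k\in S_{i^\circ}$ has $i^\circ\in A_k$. By cleanness, every such $k$ starts with $M^\circ$.

We claim that each agent $k$ holds $M^\circ$ after step $f_k^{i^\circ}$, and use induction on $f_k^{i^\circ}$. Let $k\notin S_{i^\circ}$. For each pair $(j,t)$ in the window $U_k^{i^\circ}$, agent $j$ holds $M^\circ$ at step $t$ by induction. Since $\mu_{i^\circ}-\mu_1\ge\Delta_1/2$, relations \eqref{eq:qlow} and \eqref{eq:drift} give $\bar Y\ge\epsilon W_k^{i^\circ}/8$. So \eqref{eq:test} holds, which proves the claim. As $f_k^{i^\circ}\le\Lambda u$, the broadcast returns $i^\circ$ to every agent.

\emph{The next phase.} If instead $\Delta_1\le\epsilon/2$, then $1\in A_k$ for all $k$. In either case every agent has a candidate with gap at most $\epsilon/2$. The new $g_k$ therefore has gap at most $\epsilon$, and
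\[
\mu_{i^*}-3\epsilon/4\le\widehat\mu_*^k\le\mu_{i^*}+\epsilon/4 .
\]
Since $|\widehat\mu_i^k-\mu_i|\le\epsilon/4$, a listed option is kept if $\Delta_i\le\epsilon/2$ and removed if $\Delta_i>2\epsilon$. This is \eqref{eq:inv} for the next phase.

\emph{Regret.} On $\mathcal G$, the bounds above and \eqref{eq:qup} show that $\E(\Delta_{\varphi_t^k}\mid\F_{t-1})\le8\epsilon$ at every step of the phase. The phase has $O(\Lambda L^3/\epsilon^2+\Lambda LD)$ steps. Hence
\begin{align*}
R_k(T)&\le1+C\sum_{\epsilon=2^{-h}}\Big(\min\Big\{\epsilon T,\frac{\Lambda L^3}{\epsilon}\Big\}+\epsilon\Lambda LD\Big)\\
&\le C\big(L^{3/2}\sqrt{\Lambda T}+\Lambda LD\big).
\end{align*}
Finally $\Lambda D\le\sqrt{\Lambda T}$, by $\Lambda\le N$ and Assumption~\ref{asm:T}.
\end{proof}

\subsection{Lower Bound}

We now extract a cascade from an arbitrary policy with small regret. The key fact is that an agent cannot favor the best option until it has been exposed to it for long enough. This holds whatever coding the other agents use.

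\begin{lemma}\label{lem:extract}
Let $0<\beta\le N$ and suppose that
\begin{equation}\label{eq:small}
R^*\le\tfrac19\sqrt{\beta T/\log N}.
\end{equation}
Then there are jointly distributed random variables $s_k\in[0,2]$ and $\alpha_k\in[0,\beta]\cup\{\infty\}$, $k\in\V$, such that
\begin{equation}\label{eq:marg}
\E s_k\le4\beta/N,\qquad\PP(\alpha_k<\infty)\ge1/2,
\end{equation}
and, whenever $\alpha_k<\infty$,
\begin{equation}\label{eq:frac}
\sum_jp_{kj}s_j+\sum_jp_{kj}(\alpha_k-\alpha_j)_+\ge1 .
\end{equation}
Moreover, $\beta\ge\max\{1/D,\ N/(8K)\}$.
\end{lemma}
\begin{proof}
In this proof let
\[
u=\frac T\beta\ge\log N,\qquad\Delta=\frac1{\sqrt{u(4\log N+2)}}.
\]
Then \eqref{eq:small} gives $R^*<\Delta T/4$. Fix a policy under which every agent has regret at most $\Delta T/4$ on every instance. Let $\PP_i$ be the law of the process when rewards are Gaussian with variance $1$, option $i$ has mean $\Delta$, and all other options have mean $0$. Under $\PP_i$ define the \emph{exposure} of agent $k$ by
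\[
x_k(t)=\sum_jp_{kj}\,n_i^j(t).
\]
We first prove that for all $k$ and $t$,
\begin{equation}\label{eq:blind}
\sum_{i=1}^N\PP_i\big(\varphi_t^k=i,\ x_k(t-1)<u\big)\le4 .
\end{equation}

Draw the links of each step before its rewards. Let $\mathbb Q_i$ be the law obtained from $\PP_i$ by giving mean $0$ to every reward that $k$ observes, including its own. All other rewards are drawn as before. The likelihood ratio $d\PP_i/d\mathbb Q_i$ of the first $t$ steps is
\[
\Gamma_t=\exp\Big(\sum_{r\le t}\ \sum_{j:\,\varphi_r^j=i}\I^r_{kj}\big(\Delta X_r^j-\Delta^2/2\big)\Big).
\]
Under $\mathbb Q_i$, agent $k$ sees the seed, its links and independent standard normal rewards. The law of this view does not depend on $i$. Therefore $\sum_i\mathbb Q_i(\varphi_t^k=i)=1$, and
\begin{equation}\label{eq:lr1}
\sum_i\PP_i(\varphi_t^k=i,\ \Gamma_{t-1}\le e)\le e .
\end{equation}

Put $\lambda=2\log N$ and
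\[
\omega=\frac{\lambda(\lambda+1)\Delta^2}{2}=\frac{\log N}{2u}\le1 .
\]
Condition on the past and on all choices of the current step. Under $\PP_i$, each agent $j$ that chooses $i$ multiplies $\Gamma^\lambda$ by an independent factor with mean
\[
1+p_{kj}(e^\omega-1)\le e^{2\omega p_{kj}}.
\]
So $\Gamma_t^\lambda e^{-2\omega x_k(t)}$ is a supermartingale. Markov's inequality gives
\[
\PP_i\big(\Gamma_{t-1}>e,\ x_k(t-1)<u\big)\le e^{-\lambda+2\omega u}=1/N .
\]
Summing over $i$ and adding \eqref{eq:lr1} proves \eqref{eq:blind}.

Now draw $i$ uniformly and run the policy under $\PP_i$. Let $\tau_k$ be the first $t\le T$ with $x_k(t)\ge u$, or $\infty$ if there is none. Define
\[
s_k=n_i^k(\min\{\tau_k,T\})/u,\qquad\alpha_k=\tau_k/u .
\]
Since $x_k\ge n_i^k$, we have $s_k\le(u+1)/u\le2$. Summing \eqref{eq:blind} over $t$ gives $\E s_k\le4\beta/N$. For all $j$ and $t\le T$,
\begin{equation}\label{eq:count}
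n_i^j(t)\le us_j+(t-\tau_j)_+ .
\end{equation}
Substituting this in $x_k(\tau_k)\ge u$ gives \eqref{eq:frac}. The regret bound and \eqref{eq:count} give
\[
3T/4\le\E n_i^k(T)\le4T/N+T\,\PP(\tau_k<\infty).
\]
As $N\ge16$, this completes \eqref{eq:marg}.

For the last claim, $\tau_k<\infty$ requires $u\le DT$, so $\beta\ge1/D$. If some $\alpha_k$ is finite, then \eqref{eq:frac} for the smallest one gives $\sum_js_j\ge1$. By \eqref{eq:marg}, $4\beta K/N\ge1/2$.
\end{proof}

Call agent $k$ a \emph{source} if $\sum_jp_{kj}s_j\ge1/2$. By \eqref{eq:frac}, any other agent with $\alpha_k<\infty$ satisfies
\begin{equation}\label{eq:relay}
\sum_jp_{kj}(\alpha_k-\alpha_j)_+>1/2 .
\end{equation}
The vector $s$ acts as a fractional team. We now round it.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_1\ge1$ such that, if \eqref{eq:small} holds with $1\le\beta\le N$, then $\Lambda\le C_1L^2\beta$.
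\end{lemma}
\begin{proof}
For each option $i$ take $\lceil3L\rceil$ copies of $(s,\alpha)$, all independent. In each copy, select every agent $j$ independently with probability $\min\{1,64Ls_j\}$. Let $S_i$ contain the agents selected in at least one copy for $i$.

Fix a copy and a source $k$ in it, and give agent $j$ the weight $p_{kj}$. We claim that the selected agents have total weight at least $1/8$, except with probability $e^{-2L}$. If the agents with $64Ls_j\ge1$ contribute at least $1/4$ to $\sum_jp_{kj}s_j$, this is certain, because $s_j\le2$. Otherwise the remaining agents contribute at least $1/4$. The expected selected weight is then at least $16L$, and \eqref{eq:chernoff} proves the claim.

For given $k$ and $i$, the probability that $\alpha_k=\infty$ in all copies for $i$ is at most $2^{-3L}\le e^{-2L}$. The total number of times a given agent is selected is a sum of independent indicators with mean at most $256L\lceil3L\rceil\beta$. By \eqref{eq:chernoff} it is $O(L^2\beta)$, except with probability $e^{-2L}$. There are at most $(\lceil3L\rceil+2)KN<e^{2L}$ exceptional events, so we may fix an outcome in which none occurs.

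Given $k$ and $i$, take a copy for $i$ in which $\alpha_k\le\beta$. In the cascade from $S_i$, each source of this copy either lies in $S_i$ or is charged at rate at least $1/8$ from time $0$. So it is active by time $8$. By \eqref{eq:relay}, Lemma~\ref{lem:comp} applies with $a_j=8+2\alpha_j$ and gives $\theta_k(S_i)\le8+2\beta$. Each agent is in $O(L^2\beta)$ teams, and the lemma follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every network, the minimax regret with hidden choices satisfies
\[
cL^{-3/2}\sqrt{\Lambda T}\ \le\ R^*+\sqrt T\ \le\ CL^{3/2}\sqrt{\Lambda T}.
\]
The upper bound is attained by the sampling rule of Definition~\ref{def:rule}.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound put $\beta=\Lambda/(2C_1L^2)\le N$. If $\beta<1$, then $\sqrt T\ge\sqrt{\beta T}$. If $\beta\ge1$, then \eqref{eq:small} is false by Lemma~\ref{lem:round}. In both cases $R^*+\sqrt T\ge\frac19\sqrt{\beta T/L}$.
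\end{proof}

\begin{remark}\label{rem:drop}
The last claim of Lemma~\ref{lem:extract} shows that
\[
R^*\ge c\sqrt{\max\{1/D,\ N/K\}\,T/\log N}.
\]
So $R^*=\tilde\Theta(\sqrt{\Lambda T})$, with no additive term, whenever $D=O(1)$ or $N\ge K$. By Theorem~\ref{thm:main} the same holds whenever $\Lambda\ge CL^3$ for a large enough $C$.
\end{remark}

\subsection{Regular and Complete Communication Graphs}

We specialize to $(G,p)$ and find the joint effect of $d$ and $p$, including the range in which regret is below $\sqrt T$. First we show that the factor $1+pd$ does not require visible choices.

\begin{lemma}\label{lem:sched}
If $G$ is $d$-regular, then $R^*\le C\sqrt{LNT/(1+pd)}$.
\end{lemma}
\begin{proof}
Agents follow a common timetable, and keep sampling an option for two phases after rejecting it. Let $A_h^k$ be the set of all options for $h\le1$. In phase $h\ge1$, with $\epsilon=2^{-h}$, each option $i$ has a block of $\lceil C_0L/(D\epsilon^2)\rceil$ steps. In this block agent $k$ chooses $i$ if $i\in A_{h-2}^k$, and any member of $A_{h-2}^k$ otherwise. It computes $\widehat\mu_i^k=Y/W$ as in Lemma~\ref{lem:tail}, with $\zeta\equiv1$ and with $U$ consisting of all agents and all steps of the block. It then sets
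\[
A_{h+1}^k=\big\{i\in A_h^k:\widehat\mu_i^k\ge\max_{i'\in A_h^k}\widehat\mu_{i'}^k-\epsilon\big\}.
\]
The proof of Lemma~\ref{lem:tail} applies to this policy. So, with probability at least $1-1/T$, all these statistics have $|Y-\bar Y|\le\epsilon W/4$. On this event we claim that
\[
\{i:\Delta_i\le2^{-h}\}\subseteq A_h^k\subseteq\{i:\Delta_i\le3\cdot2^{-h}\}.
\]
The claim is clear for $h\le1$. If it holds up to $h$, then $A_h^k\subseteq A_{h-2}^j$ for all $j$ and $k$. Thus every agent chooses $i$ in the block of any $i\in A_h^k$, and $|\widehat\mu_i^k-\mu_i|\le\epsilon/4$. This gives the claim for $h+1$.

Options chosen in phase $h$ have gap at most $12\epsilon$. Summing over phases as in Lemma~\ref{lem:upper} bounds the regret by $C(\sqrt{LNT/D}+N)$. Finally $N\le\sqrt{NT/D}$ by Assumption~\ref{asm:T}.
\end{proof}

Let $v(r)$ be the smallest number of agents in a ball of radius $r$ in $G$.

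\begin{lemma}\label{lem:random}
(a) For every integer $r\ge0$,
\[
\Lambda\le C\big(r/p+L+LN/v(r)\big).
\]
(b) If $G$ is $d$-regular and $0<\gamma\le1/p$, then
\[
\Lambda\le C\big(\gamma+L+LN/(pd\gamma)\big).
\]
\end{lemma}
\begin{proof}
Let $\rho=16L/v(r)$ in (a) and $\rho=16L/(pd\gamma)$ in (b). If $\rho\ge1$, use $\Lambda\le N$. Otherwise put each agent in each team independently with probability $\rho$. By \eqref{eq:chernoff} and a union bound, the following hold with probability at least $1-1/T$. Every agent is in at most $2N\rho+2L$ teams. In (a), every team meets every ball of radius $r$. In (b), every agent has at least $1/(p\gamma)$ neighbors in every team.

An active agent activates its neighbors within time $1/p$, so in (a) all cascades finish by time $r/p$. In (b) they finish by time $\gamma$.
\end{proof}

A \emph{ring of cliques} is the Cartesian product of a cycle with a complete graph on $d-1$ vertices. Each agent has $d-2$ neighbors in its own clique and one in each adjacent clique. This graph is connected, $d$-regular and vertex-transitive. For $d=2$ it is a cycle.

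\begin{theorem}\label{thm:reg}
Let
\[
\Phi=\frac NK+\min\Big\{\frac N{1+pd},\ \sqrt{\frac N{pd}}\Big\}.
\]
On every connected $d$-regular graph, $R^*\le CL^2\sqrt{\Phi T}$. On the complete graph and on every ring of cliques, $R^*\ge c\sqrt{\Phi T/\log N}$. On these graphs the minimax group regret is therefore $\tilde\Theta(K\sqrt{\Phi T})$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $\gamma=\sqrt{N/(pd)}$. If $N/(1+pd)\le\gamma$, use Lemma~\ref{lem:sched}. Otherwise $\gamma>1$, and by Lemma~\ref{lem:upper} it suffices to show that $\Lambda\le CL(\gamma+N/K)$. If $p\gamma\le1$, this is Lemma~\ref{lem:random}(b).

If $p\gamma>1$, let $r=\lfloor p\gamma\rfloor$. A ball of radius $r$ that is not all of $\V$ contains a shortest path of length $r$ from its center. Take the vertices of this path at distances $0,3,6,\ldots$ less than $r$. Their closed neighborhoods are disjoint and lie in the ball. So $v(r)\ge\min\{K,dr/3\}\ge\min\{K,pd\gamma/6\}$, and Lemma~\ref{lem:random}(a) applies.

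\emph{Lower bound.} Suppose \eqref{eq:small} holds for some $\beta\le N/64$. We show that $\beta\ge c\Phi$. Since $\Phi\le2N$, it follows that \eqref{eq:small} fails when $\beta$ is a small enough constant times $\Phi$.

Take $(s,\alpha)$ from Lemma~\ref{lem:extract}, regard the complete graph as a single clique, and fix an agent $k$. Let $V_r$ be the union of the cliques within distance $r$ of the clique of $k$ along the ring. Put $\sigma_r=\sum_{j\in V_r}s_j$. By \eqref{eq:marg},
\begin{equation}\label{eq:sigma}
\E\sigma_r\le\frac{4\beta}N\min\{K,\ (2r+1)(d+1)\}.
\end{equation}

Consider a clique that has no source and whose smallest value of $\alpha$ is finite. Apply \eqref{eq:relay} to an agent that attains this value. Only its at most two neighbors outside the clique contribute. So the smallest value of $\alpha$ in some adjacent clique is lower by more than $1/(4p)$.

If $\alpha_k\le\beta$, repeating this step from the clique of $k$ reaches a source in $V_{4p\beta}$. Then $\sigma_{4p\beta+1}\ge1/2$. This happens with probability at least $1/2$, so \eqref{eq:sigma} gives
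\[
16\beta\min\{K,\ (8p\beta+3)(d+1)\}\ge N .
\]
Thus $\beta\ge N/(16K)$. If $p\beta\ge1/8$, we also get $\beta\ge c\sqrt{N/(pd)}$, and we are done.

Now let $p\beta<1/8$ and put $H=\{j\in V_0:s_j\ge1/4\}$. Then $|H|\le4\sigma_1$ and $\PP(k\in H)\le16\beta/N\le1/4$. So with probability at least $1/4$ we have $k\notin H$ and $\alpha_k<\infty$. On this event apply \eqref{eq:frac} to an agent of $V_0\setminus H$ with the smallest $\alpha$. Only $H$ and two outside neighbors can contribute to the second sum. Hence
\[
1\le\tfrac14+p\sigma_1+p\beta(|H|+2)\le\tfrac12+p(1+4\beta)\sigma_1 .
\]
With \eqref{eq:sigma} this gives $96\,\beta(1+4\beta)\,p(d+1)\ge N$. Therefore $\beta\ge c\min\{N/(pd),\sqrt{N/(pd)}\}$, and again $\beta\ge c\Phi$.
\end{proof}

\begin{remark}
Apart from the centralized term $\sqrt{NT/K}$, Theorem~\ref{thm:reg} has three regimes. The rate is $\sqrt{NT}$ for $pd\le1/N$. It is $(N/(pd))^{1/4}\sqrt T$ for $1/N\le pd\le N$, and $\sqrt{NT/(pd)}$ for $pd\ge N$. Cooperation thus begins to pay when an agent overhears about one reward in every $N$ steps.
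\end{remark}

\begin{remark}\label{rem:local}
For the upper bound in Theorem~\ref{thm:reg}, an agent needs to know only $K$, $p$ and its own neighbors, in place of the whole network. The policy of Lemma~\ref{lem:sched} already has this property. In the other case, draw the teams of Lemma~\ref{lem:random} from the shared seed, replace $\Lambda$ by $\lceil CL\Phi\rceil$, and change the windows. If $p\gamma\le1$, use the first $\lceil\gamma u\rceil$ steps of the neighbors in $S_i$. If $p\gamma>1$, use $r$ consecutive blocks of $\lceil u/p\rceil$ steps, with one window for each block and neighbor. There are polynomially many windows, each of weight at least $u$, so the proof of Lemma~\ref{lem:upper} applies. The message $M^\circ$ arrives directly in the first case and advances one edge per block in the second.
\end{remark}

\subsection{Comparison with Previous Work}

The gap-free counterpart of the bound stated in \cite{source} is $\sqrt{NT/(1+pd)}$ per agent, up to logarithms. The later bound for reward sharing in \cite[Theorem~1]{onemore} replaces $1/(1+pd)$ by $1-p+p\bar\chi/K$, where $\bar\chi$ is the clique covering number. On a $d$-regular graph this is no smaller. Both bounds assume visible choices. Theorem~\ref{thm:reg} matches them without the choices, up to logarithms, and is polynomially better when options and agents are numerous. On a cycle with constant $p$ and $K\ge N$, it lowers $\sqrt{NT}$ to $N^{1/4}\sqrt T$.

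Our lower bound shows that the graph-independent rate of \cite{barnea} is impossible with rewards alone. On the same cycle with $p=1$, message passing achieves about $\sqrt{NT/K}$. With hidden choices, adding agents never brings the regret below order $N^{1/4}\sqrt{T/\log N}$. The exponent $1/4$ also occurs in an upper bound of \cite{delay}, for adversarial losses and full messages. There it comes from a similar balance between delay and neighborhood size.

Several ingredients have precedents. Dividing the options and spreading the best one appears in \cite{chawla}, and elimination in \cite{evendar}. In bandits with collisions, players signal through rewards \cite{sic}, use error-correcting codes \cite{shi}, and use a good arm as the carrier \cite{huang}. In those models, and in team problems with unobserved actions \cite{feng}, one player's choice changes the reward of another. Here it does not. Lemma~\ref{lem:clean} combines noisy maximization \cite{dwork} with the shared random rounding used for replicability \cite{replic}. The instances in Lemma~\ref{lem:extract} are the standard ones \cite{auer,book}. To our knowledge, the cascade characterization and the extraction of a cascade from an arbitrary policy are new.

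\section{Examples}\label{sec:ex}

On graphs of bounded degree, the cascade number is determined by the growth of balls.

\begin{corollary}\label{cor:ball}
Let $G$ have maximum degree $d$, and put
\[
\Psi=\min_{r=0,1,2,\ldots}\big\{1+r/p+N/v(r)\big\}.
\]
Then $\Psi/(d+2)\le\Lambda\le CL\Psi$. If $d=O(1)$, then $R^*=\tilde\Theta(\sqrt{\Psi T})$.
\end{corollary}
\begin{proof}
The upper bound is Lemma~\ref{lem:random}(a). For the lower bound take teams as in Definition~\ref{def:lambda}. By \eqref{eq:cascade}, an agent outside $S_i$ has a neighbor that became active at least $1/(pd)$ earlier. So each ball of radius $r=\lfloor pd\Lambda\rfloor$ meets all $N$ teams, and $\Lambda v(r)\ge N$. Hence $\Psi\le1+d\Lambda+\Lambda$. The last statement follows from Theorem~\ref{thm:main} and Remark~\ref{rem:drop}.
\end{proof}

A torus of fixed dimension $\nu$ with equal sides has $v(r)$ of order $\min\{K,(r+1)^\nu\}$. An expander has diameter $O(\log K)$. For $K\ge N$ and $p\ge1/N$, Corollary~\ref{cor:ball} gives the following rates, up to logarithms.

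\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Graph & Minimax regret $R^*$\\
\hline
Cycle & $(N/p)^{1/4}\sqrt T$\\
Two-dimensional torus & $(N/p^2)^{1/6}\sqrt T$\\
$\nu$-dimensional torus & $(N/p^\nu)^{1/(2\nu+2)}\sqrt T$\\
Bounded-degree expander & $\sqrt{T/p}$\\
\hline
\end{tabular}
\end{center}

In particular, $d$ and $p$ do not determine the regret. Take a ring of triangles, a two-dimensional torus and a $4$-regular expander, with $p=1$. All three have $1+pd=5$. Their minimax regrets are $N^{1/4}\sqrt T$, $N^{1/6}\sqrt T$ and $\sqrt T$, up to logarithms.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} allows directed links and unequal probabilities. It therefore covers the observation pattern of \cite{hetero}, and the reading of $p$ in \cite{source} as an agent's effort to observe or to signal. Since the lower bound applies to all policies, it also limits natural groups whose members see only one another's success.

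Hiding choices is not by itself a privacy guarantee. Our algorithm deliberately encodes the names of good options in the rewards, and the timetable in Lemma~\ref{lem:sched} makes many choices predictable. The results measure what can be learned when choices are not transmitted.

Some questions remain open. For general networks we do not identify the regret when it is below $\sqrt T$. Our lower bounds on group regret require vertex-transitivity. We have not optimized the logarithmic factors, and we give no efficient method for finding optimal teams on an arbitrary network.

\section{Conclusions}\label{sec:concl}

We determined the minimax regret of distributed bandits in which agents observe the rewards of their neighbors over unreliable links, but not their choices. On every network it equals $\sqrt{\Lambda T}$ up to logarithmic factors and an additive $\sqrt T$. The algorithm turns a family of fast cascades into a policy, and the lower bound turns any good policy back into such a family. For $d$-regular graphs this gives the worst-case dependence on $d$ and $p$ up to logarithms. For graphs of bounded degree it shows that the regret is set by the growth of neighborhoods.

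\end{document}
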